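\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Val}{\mathbf{Val}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\loss}{\ell_{0-1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\let\vec\mathbf
\let\epsilon\varepsilon

\begin{document}

\title{A Short Hardness Proof for the Robustness of Classifier Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Hardness Proof for Classifier Ensembles}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Gross, Jansen, P\'erez, and Raaijmakers: it is \NP-hard to decide whether a bounded randomized attack can force a given expected loss on every member of a classifier ensemble.
The proof is a direct reduction from vertex cover, with one two-neuron classifier per edge.
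It uses no earlier hardness result on neural networks and no gadget to make inputs Boolean.
It also shows that the problem remains hard for one data point, two labels, networks without hidden layers, and any fixed positive rational attack bound.
\end{abstract}

\section{Introduction}
Classifiers obtained by \emph{machine learning} can often be misled by small changes to their input.
One defence is to keep several of them, a \emph{classifier ensemble}, and not to reveal which one will answer.
An attacker must then do well against every member, and may benefit from choosing its perturbation at random~\cite{ps19}.

Gross, Jansen, P\'erez, and Raaijmakers~\cite{gjpr20} studied the resulting verification problem: is there a randomized attack, bounded in the Manhattan norm, under which every classifier has expected loss at least $\alpha$?
Their main theorem says that this question is \NP-hard.
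They derive it from the hardness of reachability in a single neural network, which in turn needs a reduction of its own.

We observe that the question already has the form of a covering problem.
For $\alpha=1$ the attacker has to fool \emph{all} classifiers within a \emph{budget}, just as a vertex cover has to meet all edges with few vertices.
The only thing left to build is a classifier that is fooled exactly when one of two given coordinates reaches a threshold (see Fig.~\ref{fig:edge}).
Two neurons suffice for this.
The one external fact we use is the \NP-hardness of vertex cover.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.1]
  \fill[blue,opacity=0.2] (1,-1.2) -- (1.8,-1.2) -- (1.8,1.6) -- (-1.5,1.6) -- (-1.5,1) -- (1,1) -- cycle;
  \draw[->] (-1.5,0) -- (2.1,0) node[right] {$x_i$};
  \draw[->] (0,-1.2) -- (0,1.85) node[above] {$x_j$};
  \draw[very thick,blue] (1,-1.2) -- (1,1) -- (-1.5,1);
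  \draw[red,thick,densely dotted] (1,0) -- (0,1) -- (-1,0) -- (0,-1) -- cycle;
  \fill (0,0) circle (2pt);
  \fill[red] (1,0) circle (2pt);
  \fill[red] (0,1) circle (2pt);
  \draw[red,fill=white] (0.5,0.5) circle (2pt);
  \node[below right,font=\small] at (1,0) {$\theta$};
  \node[above left,font=\small] at (0,1) {$\theta$};
\end{tikzpicture}
\caption{The data point is the origin, and the classifier of the edge $\{i,j\}$ is fooled exactly on the closed shaded region. An attacker with budget $\theta$ (dotted) reaches that region only by spending everything on one endpoint. Splitting the budget (hollow point) achieves nothing.}
\label{fig:edge}
\end{figure}

\subsection*{Related work}
The proof in~\cite{gjpr20} starts from a network with $n$ inputs and $m$ outputs, each constrained to an interval.
It expresses these constraints by $2(n+m)$ classifiers, with separate constructions for lower and upper bounds.
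The hardness itself is imported from the 3-SAT reduction of Katz et al.~\cite{katz17}, which has gadgets for the logical connectives and for making real inputs nearly Boolean.
S\"alzer and Lange~\cite{sl21} found a flaw in the last of these gadgets and repaired it.
The simplest version of this step that we know is due to Nguyen~\cite{nguyen}, who reduces from vertex cover, among other problems.
That reduction uses a hidden layer with two neurons per vertex and a lemma that forces the inputs into $\{0,1\}$, and its conclusion must still be transferred to ensembles.
Our proof needs neither the discretization nor the transfer.
From~\cite{gjpr20} we keep the single data point, the choice $\alpha=1$, and the observation that randomization does not help at this value, which we prove again in one sentence.

Another route is through the hardness of attacking a single classifier.
The closest work is that of Weng et al.~\cite{weng18}, who reduce from set cover.
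The idea of letting the Manhattan norm count the members of a cover appears there.
Decoding a real input by rounding is also known; see, e.g., Wurm~\cite[Lemma~2.5]{wurm26}.
These constructions give hardness for one network, which we do not claim.
To do so, they evaluate every constraint inside that network and then combine the results.
We leave the combining to the ensemble, and so need no hidden layer.

Finally, computing a best response to a given mixture of binary linear classifiers is \NP-hard~\cite{ps19,gnc25}.
That problem concerns a weighted average of the losses, whereas the present one concerns their minimum.

\section{Preliminaries}
We use the model of~\cite{gjpr20}.
For $\vec{x}\in\Reals^d$, let $\norm{\vec{x}}_1=\sum_i|x_i|$, and let $\ReLU(\vec{x})$ be the vector with entries $\max(0,x_i)$.
The indicator vector of $S\subseteq\{1,\dots,d\}$ is written $\vec{1}_S$.
Numbers in problem instances are rational and given in binary.

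\subsection{Neural networks}
A \emph{layer} is a map $\vec{x}\mapsto\ReLU(\vec{W}\vec{x}+\vec{B})$, specified by a weight matrix $\vec{W}$ and a bias vector $\vec{B}$.
Its output coordinates are its \emph{neurons}.
A \emph{neural network} (NN) is a composition of one or more layers.
In particular, the last layer also applies $\ReLU$.

\subsection{Neural-network classifiers}
An NN $f\colon\Reals^d\to\Reals^\ell$ encodes a \emph{classifier} $c$ with labels $1,\dots,\ell$.
We have $c(\vec{x})=i$ if the $i$-th entry of $f(\vec{x})$ is strictly larger than all the others.
If there is no such entry, $c(\vec{x})$ is undefined.
A \emph{labelled data set} $(X,c_t)$ is a finite nonempty set $X\subseteq\Reals^d$ with a true label $c_t(\vec{x})$ for each $\vec{x}\in X$.

\section{Problem Statement}
Fix a labelled data set $(X,c_t)$ and a finite nonempty set $C$ of classifiers.

\begin{definition}[Attacks]
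A \emph{deterministic attack} is a map $\delta\colon X\to\Reals^d$.
A \emph{randomized attack} $(A,\Prob)$ is a probability distribution $\Prob$ on a finite set $A$ of such maps.
It is \emph{$\epsilon$-bounded} if $\norm{\delta(\vec{x})}_1\leq\epsilon$ whenever $\vec{x}\in X$ and $\Prob(\delta)>0$.
\end{definition}

\begin{definition}[Misclassification value]
Let the loss $\loss(c,\vec{x},\vec{v})$ be $0$ if $c(\vec{x}+\vec{v})=c_t(\vec{x})$, and $1$ if $c(\vec{x}+\vec{v})$ is another label or undefined.
The \emph{misclassification value} of $(A,\Prob)$ is
\[
  \Val(A,\Prob)=\min_{c\in C}\ \frac{1}{|X|}\sum_{\vec{x}\in X}\sum_{\delta\in A}\Prob(\delta)\cdot\loss(c,\vec{x},\delta(\vec{x})).
\]
\end{definition}

The ensemble $C$ is \emph{$(\epsilon,\alpha)$-robust} if no $\epsilon$-bounded randomized attack has value $\alpha$ or more.

\section{Theoretical Results}
We first prove the theorem of~\cite{gjpr20}.
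Afterwards we record two variations, on which the proof does not depend.

\subsection{NP hardness via vertex cover}
A \emph{vertex cover} of a graph is a set of vertices that meets every edge.

\begin{proposition}[From~\cite{karp72}]\label{pro:vc}
Given a simple graph $G$ and an integer $k\geq1$, it is \NP-hard to decide whether $G$ has a vertex cover with at most $k$ vertices.
\end{proposition}

The first sentence of the next statement is Theorem~1 of~\cite{gjpr20}.

\begin{theorem}\label{thm:np}
Given a labelled data set $(X,c_t)$, a set $C$ of NN-encoded classifiers, and $\epsilon,\alpha\in\mathbb{Q}$, it is \NP-hard to decide whether some $\epsilon$-bounded randomized attack satisfies $\Val(A,\Prob)\geq\alpha$.
This remains true if $\epsilon>0$ is fixed, $\alpha=1$, $|X|=1$, and every classifier is a single layer of two neurons.
\end{theorem}

\begin{proof}
Let $(G,k)$ be as in Proposition~\ref{pro:vc}, with vertices $1,\dots,n$ and edge set $E$.
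We may assume $E\neq\emptyset$.
Put $\theta=\epsilon/k$, and let the only data point be $\vec{0}\in\Reals^n$, with true label $1$.
For each edge $\{i,j\}$ with $i<j$, let $C$ contain the classifier $c_{ij}$ encoded by the layer
\begin{equation}\label{eqn:edge}
  \vec{x}\ \longmapsto\ \ReLU
  \begin{pmatrix}\theta-x_i\\ x_j-x_i\end{pmatrix}.
\end{equation}
This instance can be written down in polynomial time.
By Lemma~\ref{lem:edge} below, a perturbation $\vec{v}$ gives $c_{ij}$ loss $1$ if and only if $v_i\geq\theta$ or $v_j\geq\theta$.

Suppose that $S$ is a vertex cover with $|S|\leq k$.
Then $\vec{v}=\theta\vec{1}_S$ has norm $\theta|S|\leq\epsilon$ and gives every classifier loss $1$.
Playing it with probability $1$ is an $\epsilon$-bounded attack of value $1$.

Conversely, suppose that $(A,\Prob)$ is $\epsilon$-bounded and $\Val(A,\Prob)\geq1$.
Pick $\delta\in A$ with $\Prob(\delta)>0$ and put $\vec{v}=\delta(\vec{0})$.
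Every classifier has loss $1$ under $\vec{v}$, since otherwise its expected loss would be at most $1-\Prob(\delta)<1$.
Hence $S=\{i \mid v_i\geq\theta\}$ is a vertex cover, and $\theta|S|\leq\norm{\vec{v}}_1\leq\epsilon=\theta k$ gives $|S|\leq k$.\qed
\end{proof}

\subsubsection{Checking the edge classifier.}
For real numbers $a$ and $b$, we have $\max(0,a)>\max(0,b)$ if and only if $a>0$ and $a>b$.
For $a=\theta-x_i$ and $b=x_j-x_i$, the last two conditions read $x_i<\theta$ and $x_j<\theta$.
This proves the following lemma, and with it the theorem.

\begin{lemma}\label{lem:edge}
The classifier encoded by~\eqref{eqn:edge} assigns label $1$ to $\vec{x}\in\Reals^n$ if and only if $x_i<\theta$ and $x_j<\theta$.
\end{lemma}

\subsection{Varying the model}

\paragraph{Ties and output activations.}
Lemma~\ref{lem:edge} uses two conventions of~\cite{gjpr20}: outputs pass through $\ReLU$, and a tie counts as an error.
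Hardness depends on neither.
Replace~\eqref{eqn:edge} by the three affine outputs $(\theta,x_i,x_j)$.
Alternatively, to keep two labels, use the outputs $(\theta,\max(x_i,x_j))$, which one hidden layer provides through
\[
  \max(x_i,x_j)=\ReLU(x_i)-\ReLU(-x_i)+\ReLU(x_j-x_i).
\]
Choose $\theta=\epsilon/(k+\frac12)$.
With or without a final $\ReLU$, and however ties are treated, both classifiers return label $1$ when $\max(x_i,x_j)<\theta$ and do not when $\max(x_i,x_j)>\theta$.
So a cover $S$ with $|S|\leq k$ yields the attack $(\epsilon/k)\vec{1}_S$ of value $1$.
Conversely, an $\epsilon$-bounded attack of value $1$ yields a cover as before, now of size at most $\epsilon/\theta<k+1$.

\paragraph{Other robustness bounds.}
The problem is also hard for every fixed $\alpha=p/q$ with integers $1\leq p\leq q$.
To the instance from Theorem~\ref{thm:np}, add the data points $(-r\epsilon,\dots,-r\epsilon)$ for $r=1,\dots,q-1$.
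Give true label $2$ to $p-1$ of them and true label $1$ to the others.
An $\epsilon$-bounded attack leaves all their coordinates nonpositive, so by Lemma~\ref{lem:edge} every classifier labels them $1$.
An attack whose restriction to the origin has value $\beta$ therefore has value $(p-1+\beta)/q$.
This is at least $\alpha$ exactly when $\beta=1$.

\section{Conclusion}
Vertex cover embeds directly into robustness checking for ensembles: vertices are coordinates, edges are classifiers, and the size of the cover is the attack budget.
The classifiers involved have two neurons, the fewest that two labels allow in this model.
Thus, unless $\mathbf{P}=\mathbf{NP}$, limiting the depth or the number of neurons of the individual networks does not make ensemble verification tractable.

\end{document}
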